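# A SHORT PROOF OF THE SIMONCINI–ELDÉN BOUND FOR INEXACT RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

One step of inexact Rayleigh quotient iteration solves a shifted Hermitian system $Cw=z$ approximately. Simoncini and Eldén bounded the angle between the Conjugate Residuals iterate and the eigenvector of $C$ whose eigenvalue is closest to zero. We obtain their bound by dividing the rows of the residual equation by the first row and taking a norm. The proof applies to any approximate solution, provided that $C$ is nonsingular, $z$ has a component along the eigenvector, and the solver has changed that component of the residual. It needs fewer constructions than the earlier proofs known to us, but uses the same two inequalities. For minimal residual iterates, one of these inequalities already gives a bound that is never larger and can be smaller by an arbitrary factor. We also give a basis-free proof of the equivalence with Newton's method, for Galerkin solvers that start from zero and do not break down.

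*AMS subject classification:* 65F15, 65F10.

*Key words:* Inexact Rayleigh quotient iteration, Conjugate Residuals, eigenvector bounds, Newton method.

## 1 Introduction.

Let $A\in\mathbb C^{n\times n}$, $n\ge2$, be Hermitian, and let the unit vector $z$ approximate one of its eigenvectors. Rayleigh quotient iteration (RQI) forms $\theta=z^*Az$ and $C=A-\theta I$, and replaces $z$ by the normalized solution of $Cw=z$; see [4]. When $A$ is large, the system is solved iteratively, and the computed vector satisfies only

$$
Cw=z-r \tag{1.1}
$$

with a residual $r$ that may be far from small.

Simoncini and Eldén [5] explained why $w$ can still be a good approximate eigenvector. Their central estimate [5, Theorem 4.1] concerns the Conjugate Residuals (CR) method, and is proved by means of the polynomials that represent the iterate and its residual. Solver-independent analyses, which split (1.1) along the eigenvector and its orthogonal complement, appear in [1, 3, 6]. The behavior of the inner solver is studied further in [9].

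This note gives a proof of that estimate, at full strength, consisting of one division and one norm. The device is the expansion in eigenvectors familiar from the power method [4], applied directly to (1.1).

The proof is in Section 2, together with a sharper bound for CR. Sections 3 and 4 give short proofs of two companion results of [5]: the equivalence with a Newton method and the eigenvalue residual bounds. In Section 5 we compare the arguments with earlier ones. No result from the literature is used beyond elementary linear algebra.

All norms are Euclidean, angles are acute, and $K_m(C,z)=\operatorname{span}\{z,Cz,\dots,C^{m-1}z\}$. All inner solvers start from zero. Given orthonormal eigenpairs $(\mu_j,y_j)$ of $C$, we write $x_j=y_j^*x$ for the coordinates of a vector $x$, and $x'=(x_2,\dots,x_n)$. Thus $\tan\angle(x,y_1)=\|x'\|/|x_1|$ when $x_1\neq0$.

## 2 On the angle between the inner iterate and the eigenvector.

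In this section $C$ need not come from a Rayleigh quotient shift.

**Theorem 2.1.** *Let $C$ be Hermitian with $0<|\mu_1|\le|\mu_2|\le\dots\le|\mu_n|$, and let $z$ be a unit vector with $\psi=\angle(z,y_1)<\pi/2$. Let $w$ be any vector, put $r=z-Cw$, and assume that $\varepsilon=r_1/z_1\ne1$. Then $w_1\neq0$, and $\eta=\angle(w,y_1)$ satisfies*

$$
\tan\eta\le\frac{|\mu_1|}{|\mu_2|}\,
\frac{\sin\psi+\left(\|r\|^2-|\varepsilon|^2\cos^2\psi\right)^{1/2}}{|1-\varepsilon|\cos\psi}. \tag{2.1}
$$

PROOF. Divide row $j$ of (1.1), $\mu_jw_j=z_j-r_j$, by row one, $\mu_1w_1=(1-\varepsilon)z_1\ne0$, and take the norm over $j\ge2$:

$$
\tan\eta=\left\|\left(\frac{\mu_1}{\mu_j}\,\frac{z_j-r_j}{(1-\varepsilon)z_1}\right)_{j\ge2}\right\|
\le\frac{|\mu_1|}{|\mu_2|}\,\frac{\|z'\|+\|r'\|}{|1-\varepsilon|\,|z_1|}. \tag{2.2}
$$

This is (2.1), since $|z_1|=\cos\psi$, $\|z'\|=\sin\psi$ and $\|r'\|^2=\|r\|^2-|\varepsilon z_1|^2$. □

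The $m$th CR iterate $w^{(m)}$ minimizes $\|z-Cw\|$ over $K_m(C,z)$. Its residual has the form $r^{(m)}=p_m(C)z$, so $\varepsilon$ equals $\varepsilon_m:=p_m(\mu_1)$. With $\eta_m=\angle(w^{(m)},y_1)$, the bound (2.1) reads

$$
\tan\eta_m\le\frac{|\mu_1|}{|\mu_2|}\frac1{|1-\varepsilon_m|}
\left(1+\frac{(\|r^{(m)}\|^2-|\varepsilon_m|^2\cos^2\psi)^{1/2}}{\sin\psi}\right)\tan\psi .
$$

This is exactly [5, Theorem 4.1], whose right-hand side is defined for $0<\psi<\pi/2$. The hypotheses $|\varepsilon_m|<1$ and $|\mu_1|<|\mu_2|$ made there have been relaxed to $\varepsilon_m\ne1$ and $|\mu_1|\le|\mu_2|$.

The inequality in (2.2) combines $|\mu_j|\ge|\mu_2|$ with the triangle inequality. For CR the second step can be omitted. Indeed, $Cw^{(m)}$ is the orthogonal projection of $z$ onto $CK_m(C,z)$, so that $r^{(m)}\perp Cw^{(m)}$, and this determines $\|z'-r'\|$ exactly.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, assume also that $r\perp Cw$. Then*

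$$
\frac{|\mu_1|}{|\mu_n|}\,T\le\tan\eta\le\frac{|\mu_1|}{|\mu_2|}\,T,
\qquad
T=\left(\frac{1-\|r\|^2}{|1-\varepsilon|^2\cos^2\psi}-1\right)^{1/2}. \tag{2.3}
$$

*The upper bound does not exceed that in (2.1).*

PROOF. Since $\|z-r\|^2=\|Cw\|^2=1-\|r\|^2$ and $|z_1-r_1|=|1-\varepsilon|\cos\psi$, we have $T=\|z'-r'\|/|(1-\varepsilon)z_1|$. Insert $|\mu_2|\le|\mu_j|\le|\mu_n|$ in the equality in (2.2) to get (2.3). The last assertion follows from $\|z'-r'\|\le\|z'\|+\|r'\|$. □

Thus (2.3) bounds $\tan\eta$ from above using the same data as (2.1), and it is exact when $|\mu_2|=|\mu_n|$. The next two examples compare the bounds. Both use one CR step, so that $w=az$ with $a=z^*Cz/\|Cz\|^2$; the shift in them is not the Rayleigh quotient. In both, $a>0$ and hence $\eta=\psi$. We take $0<\psi<\pi/2$ and write $c=\cos\psi$, $s=\sin\psi$.

*Example 1.* Let $C=\operatorname{diag}(\mu_1,\mu_2)$ with $0<\mu_1<\mu_2$, and $z=(c,s)^T$. Then $1/a$ is a mean of $\mu_1$ and $\mu_2$ with positive weights. Hence $\varepsilon=1-a\mu_1\in(0,1)$ and $\|r'\|=(a\mu_2-1)s$. The right-hand side of (2.1) is $\tan\psi$, so CR attains (2.1) for every such $\mu_1,\mu_2,\psi$.

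*Example 2.* Let $C=\operatorname{diag}(\mu,1,-1)$ with $0<\mu<1$, and $z=(c,s/\sqrt2,s/\sqrt2)^T$. Here

$$
a=\frac{\mu c^2}{\mu^2c^2+s^2},\qquad \varepsilon=1-a\mu\in(0,1),\qquad \|r'\|=s\sqrt{1+a^2}.
$$

Both bounds in (2.3) equal $\tan\psi$, whereas (2.1) gives $a^{-1}(1+\sqrt{1+a^2})\tan\psi$. For fixed $\psi$, the ratio tends to infinity as $\mu\to0$.

## 3 Galerkin solution of the RQI and Newton equations.

From now on $\theta=z^*Az$ and $C=A-\theta I$, so that $Cz\perp z$. Put $\Pi=I-zz^*$. Newton's method on the unit sphere replaces $z$ by the normalized vector $z+d$, where $d\perp z$ and $\Pi C\Pi d=-Cz$. For $m\ge1$, set

$$
\mathcal S=K_{m+1}(C,z),\qquad \mathcal N=K_m(\Pi C\Pi,Cz)\subset z^\perp .
$$

The Galerkin approximations for the RQI and Newton equations are defined, respectively, by

$$
w\in\mathcal S,\quad z-Cw\perp\mathcal S, \tag{3.1}
$$

$$
d\in\mathcal N,\quad C(z+d)\perp\mathcal N. \tag{3.2}
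$$

The projectors have been dropped in (3.2) because $\Pi$ is Hermitian and acts as the identity on $\mathcal N$. The following is [5, Proposition 3.2], with the absence of breakdown made explicit.

**Proposition 3.1.** *If $w$ satisfies (3.1) and $d$ is the unique solution of (3.2), then $w=\tau(z+d)$ with $\tau=z^*w\neq0$.*

PROOF. Since $\Pi Cx$ and $Cx$ differ by a multiple of $z$, induction shows that $(\Pi C)^jz=f_j(C)z$ with $f_j$ monic of degree $j$. These vectors therefore span $\mathcal S$ for $0\le j\le m$, and by definition they span $\mathcal N$ for $1\le j\le m$. Hence $\mathcal N=\mathcal S\cap z^\perp$.

It follows that $e=w-\tau(z+d)$ lies in $\mathcal N$. Both $Cw$ and $C(z+d)$ are orthogonal to $\mathcal N$, and hence so is $Ce$. Then $d+e$ also solves (3.2), which forces $e=0$. Finally, $\tau\ne0$ because $w=0$ does not satisfy (3.1). □

## 4 Estimates for the eigenvalue residual.

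The residual bounds of [5, Section 5] can also be read from (1.1). The quantity $\|Cz\|=\|Az-\theta z\|$ is the current eigenvalue residual norm.

**Proposition 4.1.** *Let $w\neq0$ and $r=z-Cw$. Put $z_+=w/\|w\|$, $\theta_+=z_+^*Az_+$ and $\rho_+=\|Az_+-\theta_+z_+\|$. Then*

$$
\rho_+^2=\frac{\|z-r\|^2}{\|w\|^2}-(\theta-\theta_+)^2. \tag{4.1}
$$

*If $r\perp Cw$ and $\|r\|<1$, then*

$$
\rho_+\le\frac{\sqrt{1-\|r\|^2}}{\|w\|}\le\frac{\|Cz\|}{\sqrt{1-\|r\|^2}}. \tag{4.2}
$$

*If, moreover, $\psi=\angle(z,y_1)<\pi/2$ and $\varepsilon=r_1/z_1\ne1$, then*

$$
\rho_+\le\frac{\sin\psi}{\cos^2\psi}\,\frac{\sqrt{1-\|r\|^2}}{|1-\varepsilon|}\,\|Cz\|. \tag{4.3}
$$

PROOF. The sum $Cz_+=(Az_+-\theta_+z_+)+(\theta_+-\theta)z_+$ is orthogonal, which gives (4.1). If $r\perp Cw$, then

$$
1-\|r\|^2=\|Cw\|^2=z^*Cw\le\|Cz\|\,\|w\|,
$$

and (4.2) follows from this and (4.1).

Since $Cz\perp z$, we have $|\mu_1|\cos\psi=|y_1^*Cz|=|(\Pi y_1)^*Cz|\le\sin\psi\,\|Cz\|$. Row one of (1.1) now yields

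$$
|1-\varepsilon|\cos^2\psi=|\mu_1w_1|\cos\psi\le\|w\|\sin\psi\,\|Cz\|.
$$

Combining this with the first bound in (4.2) gives (4.3). □

Formula (4.1) is [5, Theorem 5.1], and (4.2) contains Corollary 5.2 and Theorem 5.4 of that paper. The bound (4.3) is the residual estimate of [5, Proposition 5.3], with $\cos^2\psi$ in place of $\cos^3\psi$.

## 5 Relations to other proofs.

The original proof of (2.1) writes the iterate as $q_{m-1}(C)z$ and introduces two unit vectors in $y_1^\perp$. It expresses $\tan\eta$ through $q_{m-1}$, converts $q_{m-1}$ into $p_m$ both at $\mu_1$ and on $y_1^\perp$, bounds $C^{-1}$ on that subspace, and recovers the remaining polynomial term from the residual norm. None of these constructions occurs in (2.2).

The closest earlier arguments are those of Berns-Müller, Graham and Spence [1] and of Jia [3, proof of Theorem 2]. They already work without polynomials and for an arbitrary solver, and (2.1) can be extracted from them. Jia, for instance, normalizes the residual and introduces its angle with the eigenvector. He then decomposes both $z$ and the residual by means of auxiliary unit vectors, inverts the shifted matrix, and estimates the inverse on the complement. In (2.2) a single scalar quotient replaces these steps. The two inequalities are the same, however. Relative to [1, 3], our proof of Theorem 2.1 saves constructions and does not contain a new idea.

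Theorem 2.2 does remove one of the two inequalities, and strengthens the conclusion. Its ingredients are known. Since $T=\tan\angle(Cw,y_1)$, the bound (2.3) is the classical estimate for one exact step of inverse iteration, applied to the vector $Cw$; Vecharynski [8] uses a two-sided version for sines. The identity $\|Cw\|^2=1-\|r\|^2$ is in [5, Corollary 5.2], and is combined with the splitting of $Cw$ in [3, proof of Theorem 4]. We have not seen (2.3) itself stated for CR.

The proof of Proposition 3.1 in [5] follows in part Stathopoulos and Saad [7]. It quotes the relation between the two Krylov subspaces, chooses an orthonormal basis, inverts the projected matrix and eliminates in a block system. Ours proves the subspace relation and replaces the matrix computation by uniqueness. An extension of the equivalence to preconditioned solves, which we do not treat, is given in [2]. The proof of Proposition 4.1 is a condensation of the arguments in [5].

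## 6 Conclusions.

The eigenvector bound of Simoncini and Eldén follows from the quotient of two rows of the residual equation, with no information about the solver beyond $\varepsilon\ne1$. When the residual is orthogonal to $Cw$, as it is for CR, the same quotient gives the two-sided estimate (2.3). These are statements about a single outer step. How many inner iterations are needed to move $\varepsilon$ away from $1$ is a separate question, for which we refer to [9].
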